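\documentclass[a4paper,reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cc}{\mathtt c}
\newcommand{\TT}{\mathtt T}
\newcommand{\inter}{\mathrm{int}\,}

\title[A Sudakov decomposition which is not countably Lipschitz]{The Sudakov decomposition for a smooth strictly convex cost need not be countably Lipschitz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given a modulus of continuity $\omega$, we construct a strictly convex function $\cc \in C^\infty(\R^2)$ such that the transportation problem with cost $\cc(y-x)$, between the uniform measures on a square and on a rectangle, has these properties:
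\begin{itemize}
\item it has $C^\infty$ potentials, and the optimal map is a homeomorphism;
\item there is a compact set of nearly full measure such that the optimal map has modulus $\omega$ on none of its subsets of positive measure.
\end{itemize}
Thus the $\sigma$-continuity of the Sudakov decomposition of Bianchini and Bardelloni cannot be improved to any universal modulus. We obtain the same behaviour in dimension three for the faces of a smooth convex function, and for the optimal rays of a smooth strictly convex norm between smooth densities.

We also find the maximal size of an optimal plan for a strictly convex cost in the plane. Its support is always $\mathcal H^3$-negligible, and it can have positive Hausdorff measure for any gauge $g$ with $g(r)/r^3 \to \infty$ as $r\to0$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $\cc : \R^d \to [0,\infty)$ be convex and superlinear, and let $\Pi(\mu,\nu)$ be the set of transference plans between two probabilities $\mu,\nu$ on $\R^d$. We study the minimizers of
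\begin{equation}
\label{E_transp}
\inf \bigg\{ \int \cc(y-x)\, \pi(dxdy), \quad \pi \in \Pi(\mu,\nu) \bigg\}.
\end{equation}
For $\mu \ll \mathcal L^d$, Bianchini and Bardelloni \cite{BB} construct a \emph{Sudakov decomposition} of this problem. It is a partition into locally affine sets, each equipped with a face of $\cc$ prescribing the admissible displacements, on which $\mathcal L^d$ has absolutely continuous conditional measures. When $\cc$ is strictly convex, the sets are the points $x$ and the faces are the vectors $\TT(x)-x$, where $\TT$ is the optimal map. In the space-time formulation of \cite{BB} the sets become the optimal rays $t \mapsto (1-t)x + t\TT(x)$.

Across the elements of the partition, \cite{BB} provides only $\sigma$-continuity, that is, continuity on each of countably many compact pieces. Our purpose is to show that no universal quantitative version of this property holds, even if $d=2$, the cost is smooth and the marginals are uniform.

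Much more is true under a curvature assumption. If $\cc\in C^2$ and $D^2\cc > 0$, McCann, Pass and Warren \cite{MPW} show that optimal plans lie locally on $d$-dimensional Lipschitz manifolds; see \cite{GuMo} for homogeneous costs degenerating only at the origin. If moreover the cost is smooth and the densities are smooth and positive, $\TT$ is smooth outside a closed negligible set \cite{DPF}. For smooth uniformly convex norms the direction of the rays is \emph{countably Lipschitz}: up to a negligible set, its domain is a countable union of sets on which it is Lipschitz. The disintegration is then computed by the coarea formula \cite{CFM,TW}.

Without curvature, the coarea formula has been replaced by an approximation with cone vector fields. This is done in \cite{Car} for strictly convex norms, in \cite{CD} for the faces of a convex function, in \cite{BD} for all norms and in \cite{BB} for convex costs. Caravenna and Daneri \cite{CD} point out that no Lipschitz regularity of the directions is known, and the same motivation is given in \cite{BD}. To our knowledge, it has not been decided whether the countable Lipschitz property can really fail for strictly convex costs or norms, or for the faces of a convex function. The pathological families of disjoint segments in \cite{Lar,AKP} do not decide it: their disintegration is singular, so the theorems just quoted exclude them.

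A \emph{modulus} is a nondecreasing function $\omega : (0,\infty) \to (0,\infty)$ with $\omega(0+) = 0$. A map $f$ is \emph{$\omega$-continuous} on $E$ if, for some constant $C$,
\[
|f(x)-f(x')| \le C\,\omega(|x-x'|) \qquad \text{for all distinct } x,x' \in E.
\]
Our main result is the following.

\begin{theorem}
\label{T_main}
Let $\mu$, $\nu$ be the uniform probabilities on $Q=[-1,1]^2$ and on $[-2,2]\times[-4,4]$. For every modulus $\omega$ and $\varepsilon \in (0,1)$ there are a non negative, strictly convex, superlinear $\cc \in C^\infty(\R^2)$ and a compact set $K \subset Q$, $\mu(K) > 1-\varepsilon$, with these properties:
\begin{enumerate}
\item problem \eqref{E_transp} has a unique solution $\pi = (\Id,\TT)_\sharp \mu$, where $\TT$ is a homeomorphism between the two rectangles, smooth outside $K$;
\item it has a pair of optimal potentials $\phi,\psi \in C^\infty(\R^2)$;
\item\label{Pt_modulus} $\TT$ is not $\omega$-continuous on any subset of $K$ of positive measure, and it is approximately differentiable at almost no point of $K$;
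\item\label{Pt_ball} for all balls $B_r \subset \R^4$ of sufficiently small radius $r$,
\[
\pi\big( B_r \cap (K \times \R^2) \big) \le \frac{r^3}{\omega(r)}.
\]
\end{enumerate}
\end{theorem}

By Lusin's theorem every map has some modulus on a large set, so $\cc$ must depend on $\omega$. For $\omega(r) = 1/|\log r|$ near $0$, Point \eqref{Pt_ball} gives a plan whose support has dimension at least $3$, against the dimension $2$ of \cite{MPW}. The next theorem shows that this is the worst possible behaviour.

\begin{theorem}
\label{T_upper}
Let $\cc : \R^2 \to [0,\infty)$ be strictly convex, and let $\pi$ be an optimal plan of finite cost with arbitrary marginals. Every bounded part of its support can be covered by $o(r^{-3})$ sets of diameter at most $r$, as $r \to 0$.
\end{theorem}

\begin{corollary}
\label{C_gauge}
Let $g$ be a continuous modulus and $\mathcal H^g$ the corresponding Hausdorff measure. There is an optimal plan of finite cost, for some strictly convex $\cc:\R^2\to[0,\infty)$, whose support has positive $\mathcal H^g$-measure if and only if $g(r)/r^3 \to \infty$ as $r \to 0$.
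\end{corollary}

We now turn to the space-time partition. We let time run from $\mu$ to $\nu$, which is the opposite of the convention of \cite{BB}.

\begin{theorem}
\label{T_faces}
In Theorem \ref{T_main} one can also require the following.
\begin{enumerate}
\item The function
\begin{equation}
\label{E_lax}
u(t,z) := \min_{x \in \R^2} \Big\{ \phi(x) + t\,\cc\Big(\frac{z-x}{t}\Big) \Big\}
\end{equation}
is convex and $C^\infty$ on $(0,\infty)\times\R^2$. Its faces project onto a partition of this half-space into half-lines, which include the optimal rays.
\item The union $\hat K$ of the half-lines issuing from $K$ meets every plane $\{t = \bar t\}$, $\bar t>0$, in a set of positive area.
\item The direction of the half-lines is not $\omega$-continuous on any subset of $\hat K \cap \{t = \bar t\}$ of positive area, nor on any subset of $\hat K$ of positive volume.
\end{enumerate}
\end{theorem}

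\begin{theorem}
\label{T_norm}
For every modulus $\omega$ there are a strictly convex norm on $\R^3$, $C^\infty$ outside the origin, probability densities $f^\pm \in C^\infty_c(\R^3)$ with disjoint supports, and a compact set $K' \subset \{f^+ > 0\}$ of positive volume, with the following property. In the Monge problem from $f^+$ to $f^-$ for this norm, neither the direction of the optimal rays nor any optimal map is $\omega$-continuous on a subset of $K'$ of positive volume.
\end{theorem}

\begin{remark}
The dimensions are minimal. On the line optimal maps for strictly convex costs are monotone, and in the plane disjoint open segments have countably Lipschitz directions. The first three points of Theorem \ref{T_main} extend to $d \ge 3$ by taking products with a cube and adding a quadratic cost in the new variables. We do not determine the maximal dimension of optimal plans for $d \ge 3$.
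\end{remark}

\subsection{Description of the approach}

We choose the map first and look for the cost afterwards. Write $v = \TT - \Id$. The optimality condition $\nabla \cc \circ v = \nabla \phi$ can be solved for $\cc$ when $D^2\phi\, Dv$ is symmetric. In the plane this is one linear equation for $\phi$, hyperbolic if $Dv$ has distinct real eigenvalues; it is the classical equation of a conjugate net. Both marginals stay uniform if we modify $\TT$ only by area preserving diffeomorphisms.

The elementary modification changes a diagonal linear map on a square into a slightly different one on a rectangle filling most of the square. Its symmetries make it invisible from the outside for every even potential of the form $A_1(x_1)+A_2(x_2)$. In this it resembles the neutral inclusions of the theory of composites \cite[Chapter 7]{Mil}. The equation is affinely invariant, so the square can be flattened into an arbitrarily thin strip while the change in the first component of $\TT$ keeps its size. Piling up such strips produces an oscillation of fixed amplitude at a vertical scale as small as we wish.

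We then iterate inside the rectangles. At step $k$ we find a convex potential $\phi_k$ which is affine on all the rectangles of that step. Later modifications of the map therefore leave its optimality condition intact, and $\sum_k \epsilon_k\phi_k$ is a potential for the limit map. The weights $\epsilon_k$ are chosen last, which is why the smoothness of the cost puts no restriction on the oscillation of $\TT$.

For Theorem \ref{T_upper} we use Minty's coordinates $\frac{x+y}2$, $y-x$, as in \cite{MPW}. In place of the Lipschitz estimate obtained there, we prove that rays which nearly meet cannot have velocities at the vertices of a fat convex quadrilateral.

\subsection{Structure of the paper}

Section \ref{S_not} introduces the linear equation, and Section \ref{S_block} solves it for the elementary modification. The iteration is carried out in Section \ref{S_iter}, and the oscillation of the limit map is estimated in Section \ref{S_distr}. Section \ref{S_upper}, which is independent of the others, proves Theorem \ref{T_upper}. The remaining statements are proved in Section \ref{S_proof}. Appendix \ref{A_hyp} recalls the result on hyperbolic equations which we use.

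\section{General notations and definitions}
\label{S_not}

Smooth means $C^\infty$, and segments and intervals have positive length. A \emph{rectangle} is a set $\bar x + HQ$, where $H$ is a positive diagonal matrix; its \emph{normalized coordinates} are $\xi = H^{-1}(x-\bar x)$. For $0 \le \sigma \le 1/10$ we set
\[
P_\sigma := \begin{pmatrix} 2e^\sigma & 0 \\ 0 & 4e^{-\sigma} \end{pmatrix}, \qquad q_1(\sigma) := (2-e^{2\sigma})^{-1/2}, \qquad q_2(\sigma) := (2e^{-2\sigma}-1)^{-1/2}.
\]
Then $\det P_\sigma = 8$, the functions $q_i$ are increasing, and
\begin{equation}
\label{E_q}
q_i(0) = 1, \qquad 1 \le q_i \le 2, \qquad 0\le q_1' \le 2.
\end{equation}

A \emph{profile} is a smooth even convex function on $\R$. We call it \emph{periodic} if its second derivative is $2$-periodic. For a pair of profiles $A = (A_1,A_2)$ we write
\[
\langle A \rangle_\sigma(x) := q_1(\sigma)A_1(x_1) + q_2(\sigma)A_2(x_2).
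\]

\begin{definition}
A smooth map $v : \R^2 \to \R^2$ is \emph{admissible} if it is affine outside a compact set and $Dv$ has everywhere one eigenvalue in $(0,2)$ and one in $(2,4)$. We denote by $w_1,w_2$ the corresponding unit eigenvectors. A smooth function $\phi$ is \emph{compatible} with $v$ if $D^2\phi\,Dv$ is symmetric, that is, if
\begin{equation}
\label{E_comp}
(\partial_2v_1)\,\partial_{11}\phi + (\partial_2v_2-\partial_1v_1)\,\partial_{12}\phi - (\partial_1v_2)\,\partial_{22}\phi = 0.
\end{equation}
\end{definition}

The discriminant of \eqref{E_comp} is the square of the difference of the eigenvalues, so the equation is strictly hyperbolic. The substitution $x = \bar x + H\xi$, $v = \bar v + H\tilde v$ changes $Dv$ into $H^{-1}Dv\,H$ and $D^2\phi\,Dv$ into $H^T D^2\phi\,Dv\,H$. For invertible $H$ it thus preserves admissibility, compatibility and the determinant of $\Id + Dv$.

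\begin{lemma}
\label{L_basic}
Let $v$ be admissible.
\begin{enumerate}
\item The maps $v$ and $\Id + tv$, $t \ge 0$, are diffeomorphisms of $\R^2$.
\item If $\phi$ is compatible with $v$, then $D^2\phi(w_1,w_2) = 0$.
\item If $\phi$ is convex and compatible with $v$ on $\R^2$, there is a smooth convex $\cc$ with $\nabla\cc \circ v = \nabla\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The maps in the first point are proper local diffeomorphisms. If $\kappa_1 \ne \kappa_2$ are the eigenvalues, the symmetry of $D^2\phi\,Dv$ gives $\kappa_1D^2\phi(w_1,w_2) = \kappa_2D^2\phi(w_1,w_2)$, which proves the second point. The same symmetry says that the form $\nabla\phi \cdot dv$ is closed, so it equals $d(\cc\circ v)$ for a smooth $\cc$. The bilinear form $D^2\cc \circ v = D^2\phi\,(Dv)^{-1}$ is diagonal in the basis $w_1,w_2$, with entries $D^2\phi(w_i,w_i)/\kappa_i \ge 0$.
\end{proof}

\section{Construction of the elementary block}
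\label{S_block}

Fix $\delta \in (0,1/10)$ and put $a := 1-4\delta$. Choose a smooth odd function $\eta$, supported in $[-b,b]$ for some $b<1$, with $\eta(s) = s$ for $|s| \le 1-\delta$. Let $\Phi_\tau$ be the flow of the divergence free vector field
\[
\big( \eta(x_1)\eta'(x_2),\ -\eta'(x_1)\eta(x_2) \big).
\]
It preserves area, is the identity outside $[-b,b]^2$, and commutes with the reflections in the two axes. For $0 \le \sigma,\tau \le 1/20$ define
\[
v_{\sigma,\tau} := P_\sigma\Phi_\tau - \Id, \qquad C_{\sigma,\tau} := \bigg\{ x : |x_i| \le a\,\frac{q_i(\sigma+\tau)}{q_i(\sigma)},\ i=1,2 \bigg\}.
\]
We call $C_{\sigma,\tau}$ the \emph{core}. Note that $v_{\sigma,\tau} = P_\sigma - \Id$ outside $[-b,b]^2$.

\begin{proposition}
\label{P_block}
There is $\bar\tau(\delta) \in (0,1/20]$ such that the following holds for the parameters $0\le\sigma \le 1/20$, $0\le\tau \le \bar\tau(\delta)$.
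\begin{enumerate}
\item\label{Pt_b1} The map $v_{\sigma,\tau}$ is admissible. The core lies in $\inter Q$, and $v_{\sigma,\tau} = P_{\sigma+\tau}-\Id$ on it.
\item\label{Pt_b2} For every pair of profiles $A$ there is a pair of periodic profiles $B$, independent of $\sigma,\tau$, with
\begin{equation}
\label{E_B}
B_i(s) = A_i(s/a) \ \text{ for } |s| \le a, \qquad B_i''(s) > 0 \ \text{ for } a < |s| \le 1,
\end{equation}
and for each $\sigma,\tau$ there is a smooth convex $\phi$ on $Q$, compatible with $v_{\sigma,\tau}$, such that
\[
\phi = \langle B\rangle_\sigma \ \text{ near } \partial Q, \qquad \phi = \langle A\rangle_{\sigma+\tau}(\xi) + \mathrm{const} \ \text{ on } C_{\sigma,\tau}.
\]
Here $\xi$ are the normalized coordinates of the core.
\item\label{Pt_b3} For every segment $I \subset Q$ there is $\beta = \beta(I,\sigma,\tau) > 0$, independent of $A$, with this property: if $\phi$ is affine on $I$, then $A_1$ or $A_2$ is affine on a subinterval of $[-1,1]$ of length $\beta$.
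\end{enumerate}
\end{proposition}

\begin{proof}
Write $v = v_{\sigma,\tau}$. We decrease $\bar\tau$ finitely many times, in a way depending only on $\delta$ and $\eta$.

\emph{Step 1: the map.} For small $\bar\tau$ the map $v$ is admissible, the lines $x_1+x_2 = \mathrm{const}$ are noncharacteristic for \eqref{E_comp}, and the flow moves no point by more than $\delta$. In $\{|x_1| \le 1-\delta\}$ the vector field is $(x_1\eta'(x_2),-\eta(x_2))$, and in $\{|x_2| \le 1-\delta\}$ it is $(\eta(x_1),-\eta'(x_1)x_2)$. Hence
\begin{equation}
\label{E_triang}
P_\sigma\Phi_\tau(x) = \begin{cases} \big(\lambda_1(x_2)x_1,\ \gamma_1(x_2)\big) & \text{if } |x_1| \le 1-2\delta, \\ \big(\gamma_2(x_1),\ \lambda_2(x_1)x_2\big) & \text{if } |x_2| \le 1-2\delta, \end{cases} \qquad \lambda_i\gamma_i' = 8.
\end{equation}
The function $\lambda_i$ is even. It equals the $i$-th diagonal entry of $P_\sigma$ outside $[-b,b]$, and that of $P_{\sigma+\tau}$ on $[-1+2\delta,1-2\delta]$. For small $\bar\tau$ we can define the even functions
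\[
\rho_i(s) := \bigg( \frac{8-\lambda_i(1)^2}{8-\lambda_i(s)^2} \bigg)^{1/2}
\]
and assume $\max\rho_i \le (1+\delta)\min\rho_i$. They satisfy
\begin{equation}
\label{E_rho}
\frac{\rho_i'}{\rho_i} = \frac{\lambda_i'}{\gamma_i'-\lambda_i}, \qquad \rho_i(1) = 1, \qquad \rho_i(s) = \frac{q_i(\sigma+\tau)}{q_i(\sigma)} \ \text{ for } |s| \le 1-2\delta.
\end{equation}
In particular the core lies in $(-1+3\delta,1-3\delta)^2$, and Point \eqref{Pt_b1} follows.

\emph{Step 2: solutions with given values near $\partial Q$.} Let $B$ be any pair of profiles. By Theorem \ref{T_hyp}, equation \eqref{E_comp} has a smooth solution $\tilde\phi$ with the same Cauchy data as $\langle B\rangle_\sigma$ on $\{x_1+x_2 = 2\}$. In the half-plane $\{x_1 \ge b\}$ the equation is $\partial_{12}\tilde\phi = 0$. There $\tilde\phi - \langle B\rangle_\sigma$ is a function of $x_1$ plus a function of $x_2$, and the Cauchy data force it to vanish for $x_2 \le 2-b$. Arguing in the same way in $\{x_2 \ge b\}$, we get
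\[
\tilde\phi = \langle B\rangle_\sigma \qquad \text{on } Q \cap \big( \{x_1 \ge b\} \cup \{x_2 \ge b\} \big).
\]

Let $\{i,j\} = \{1,2\}$. By \eqref{E_triang}, in the strip $\{|x_i| \le 1-2\delta\}$ the equation reads
\[
\lambda_i'(x_j)\,x_i\,\partial_i(\partial_i\tilde\phi) + (\gamma_i'-\lambda_i)(x_j)\,\partial_j(\partial_i\tilde\phi) = 0.
\]
By \eqref{E_rho}, this says that $\partial_i\tilde\phi$ is constant on the level curves of $x_i/\rho_i(x_j)$. A level curve through a point with $|x_i| \le 1-3\delta$ stays in the strip. Following it up to $x_j = 1$, we obtain
\begin{equation}
\label{E_wave}
\partial_i\tilde\phi(x) = q_i(\sigma)\,B_i'\Big( \frac{x_i}{\rho_i(x_j)} \Big) \qquad \text{for } x \in Q,\ |x_i| \le 1-3\delta.
\end{equation}
Thus $\tilde\phi$ is even in $x_i$ near the axis $\{x_i = 0\}\cap Q$, and
\[
\phi[B](x) := \tilde\phi(|x_1|,|x_2|)
\]
is smooth on $Q$. It is compatible with $v$, because $v$ commutes with the reflections. It equals $\langle B\rangle_\sigma$ near the whole of $\partial Q$ and still satisfies \eqref{E_wave}. Moreover $\phi[B]$ is linear in $B$, and depends continuously on $(\sigma,\tau)$ in $C^2(Q)$.

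\emph{Step 3: convexity.} Put
\[
\alpha_i[B] := D^2\phi[B](w_i,w_i), \qquad G_i := Q \cap \{|x_i| \ge 1-3\delta\}.
\]
By Lemma \ref{L_basic}, $\phi[B]$ is convex if both $\alpha_i[B]$ are non negative. In $Q \setminus G_i$, formula \eqref{E_triang} shows that $w_i$ is the $i$-th coordinate vector, and that $w_j$ is tangent to the level curves of $x_i/\rho_i(x_j)$. So \eqref{E_wave} gives
\begin{equation}
\label{E_alpha}
\alpha_i[B] = \frac{q_i(\sigma)}{\rho_i(x_j)}\,B_i''\Big( \frac{x_i}{\rho_i(x_j)} \Big) \ge 0 \qquad \text{in } Q \setminus G_i.
\end{equation}

Fix a periodic profile $F$ vanishing on $[-a,a]$, with $F''(s) > 0$ for $a < |s| \le 1$. For $\tau = 0$ we have $\alpha_i[(F,F)] = q_i(\sigma)F''(x_i) > 0$ on the compact set $G_i$. We decrease $\bar\tau$ a last time, so that $\alpha_i[(F,F)]$ has a positive lower bound on $G_i$, uniform in $\sigma,\tau$.

Given $A$, choose periodic profiles $\tilde A_i$ equal to $A_i(\cdot/a)$ on $[-a,a]$. To find them, multiply the second derivative by an even cut-off function and extend periodically. Set $B_i := \tilde A_i + MF$. For $M$ large, linearity and compactness give $\alpha_i[B] > 0$ on $G_i$ for all $\sigma,\tau$. Hence $\phi := \phi[B]$ is convex, and \eqref{E_B} holds. On the core $x_i/\rho_i = a\xi_i$, so integrating \eqref{E_wave} and using \eqref{E_rho} we find $\phi = \langle A\rangle_{\sigma+\tau}(\xi) + \mathrm{const}$. This proves Point \eqref{Pt_b2}.

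\emph{Step 4: segments.} Write the direction of $I$ as $b_1(x)w_1 + b_2(x)w_2$. Choose $i$ and a segment $I' \subset I$ on which $b_i \ne 0$; this choice does not involve $A$. If $\phi$ is affine on $I$, then $b_1^2\alpha_1[B] + b_2^2\alpha_2[B] = 0$ there, so $\alpha_i[B] = 0$ on $I'$. This is impossible if $I'$ meets $G_i$. Otherwise $x_i/\rho_i(x_j)$ has nonzero derivative along $I'$, and maps it onto an interval $J \subset (-1,1)$ independent of $A$. By \eqref{E_alpha}, $B_i'' = 0$ on $J$. By \eqref{E_B}, $J \subset [-a,a]$ and $A_i$ is affine on $J/a$.
\end{proof}

\section{Construction of the map and of the cost}
\label{S_iter}

Fix $\varepsilon \in (0,1)$ and set, for $k \ge 1$,
\[
\delta_k := 2^{-k-4}\varepsilon, \qquad a_k := 1-4\delta_k, \qquad \tau_k := \min\Big\{ \bar\tau(\delta_k), \frac{\delta_k^2}{200} \Big\}, \qquad \theta_k := \sum_{n \ge k}\tau_n.
\]
Then
\begin{equation}
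\label{E_param}
\theta_k \le \frac{\delta_k^2}{100} \le \frac{\delta_{k+1}}{100}, \qquad \prod_k a_k \ge 1-\frac\varepsilon4 \ge \frac12.
\end{equation}
Let $N_k \ge 2$ be even integers. They are arbitrary in this section and will be chosen in Section \ref{S_proof}. Define
\[
\ell_0 = h_0 := 1, \qquad \ell_k := \frac{a_k}{2}\,\ell_{k-1}, \qquad h_k := \frac{a_k}{N_k}\,h_{k-1}.
\]

\subsection{Cells and blocks}

We define admissible maps $v^k$ and finite families of disjoint rectangles, the \emph{$k$-cells}. Each $k$-cell has a \emph{parameter} $\sigma \in [0,\tau_1+\dots+\tau_k]$, and $Dv^k = P_\sigma - \Id$ on it. We start from $v^0 := P_0 - \Id$ and the single $0$-cell $Q$, with parameter $0$.

Divide each $(k-1)$-cell into $2$ equal columns, labelled $s = -1,1$ from the left, and $N_k$ equal rows, labelled $j = 0,\dots,N_k-1$ from the bottom. The resulting rectangles are the \emph{$k$-blocks}. If the cell has parameter $\sigma$ and $\bar x + HQ$ is a block in its row $j$, put
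\[
v^k(\bar x + H\xi) := v^{k-1}(\bar x) + H\,v_{\sigma,\tau}(\xi), \qquad \tau := \frac{j}{N_k}\,\tau_k,
\]
where $v_{\sigma,\tau}$ is the map of Section \ref{S_block} with $\delta = \delta_k$. Outside the $k$-blocks put $v^k := v^{k-1}$. The two definitions agree near the boundary of each block, so $v^k$ is admissible, and
\begin{equation}
\label{E_det}
\det(\Id + Dv^k) = 8.
\end{equation}
The $k$-cells are the cores $\bar x + HC_{\sigma,\tau}$, with parameter $\sigma+\tau$. By induction, a $k$-cell with parameter $\sigma$ has half-width $q_1(\sigma)\ell_k$ and half-height $q_2(\sigma)h_k$.

Let $K$ be the set of points lying in a $k$-cell for every $k$. It is compact and totally disconnected. Each $k$-cell fills at least a fraction $a_k^2$ of its block, so
\begin{equation}
\label{E_measK}
\mu(K) \ge \prod_k a_k^2 > 1-\varepsilon.
\end{equation}

\begin{lemma}
\label{L_limit}
The maps $v^k$ converge uniformly to a homeomorphism $v$ of $\R^2$, and $v=v^k$ outside the $k$-cells. If $R$ is a $k$-cell or a $(k+1)$-block, then $v(R) = v^k(R)$.

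For $t \ge 0$ the map $Z_t := \Id + tv$ is a homeomorphism, $Z_t(Q) = (\Id+tv^0)(Q)$, and $(\Id+tv^k)^{-1} \to Z_t^{-1}$ uniformly. For Borel sets $E$,
\begin{equation}
\label{E_area}
\mathcal L^2(E) \le \mathcal L^2(Z_t(E)) \le (1+4t)^2\mathcal L^2(E), \qquad \mathcal L^2(Z_1(E)) = 8\,\mathcal L^2(E).
\end{equation}
\end{lemma}

\begin{proof}
Let $W^k$ denote either $v^k$ or $\Id+tv^k$. Modifying one block at a time, we pass through admissible maps, hence through bijections by Lemma \ref{L_basic}. Two bijections which agree outside a set give this set the same image. Therefore $W^n(R) = W^k(R)$ for $n \ge k$, if $R$ is a $(k+1)$-block or a $k$-cell, and $W^n = W^k$ outside the $k$-cells.

The diameters of the $k$-cells and of their images under $W^k$ tend to $0$. So $W^k$ and $(W^k)^{-1}$ both converge uniformly, to mutually inverse maps. The measure $E \mapsto \mathcal L^2((\Id+tv^k)(E))$ has density $\det(\Id+tDv^k) \in [1,(1+4t)^2]$, equal to $8$ for $t=1$. Passing to the weak limit we get \eqref{E_area}.
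\end{proof}

\subsection{Potentials which are affine on the cells}

\begin{proposition}
\label{P_pot}
There are smooth convex functions $\phi_k\ge0$ on $\R^2$, $k \ge 1$, such that:
\begin{enumerate}
\item $\phi_k$ is compatible with $v^k$, affine on every $k$-cell, and superlinear;
\item\label{Pt_strict} there is no segment on which all the $\phi_k$ are affine.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $k$. By descending induction on $n = k,\dots,0$ we construct a pair of profiles $A^n$ and, on every $n$-cell $R$, a smooth convex function $\phi^R$. We require that $\phi^R$ be compatible with $v^k$, affine on the $k$-cells in $R$, and equal to $\langle A^n\rangle_\sigma(\xi)$ near $\partial R$. Here $\sigma$ and $\xi$ are the parameter and the normalized coordinates of $R$. For $n = k$ all these functions are $0$.

Assume this done for some $n \ge 1$, and apply Proposition \ref{P_block} with $\delta = \delta_n$, $A = A^n$. We get a pair $B$, the same for all the $n$-blocks, and a function $\phi$ on each of them. On the core $R$ of the block replace $\phi$ by $\phi^R + \mathrm{const}$, with the constant for which the two agree near $\partial R$. The new function is smooth, has non negative Hessian, and is compatible with $v^k$.

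Let $M_1 = 2$, $M_2 = N_n$. The normalized coordinates $\xi$ of an $(n-1)$-cell and $\zeta$ of one of its blocks are related by $\zeta_i = M_i\xi_i + m_i$, with $m_i$ an odd integer. Since $B_i''$ is even and $2$-periodic, there is a profile $A_i^{n-1}$ with
\begin{equation}
\label{E_An}
(A_i^{n-1})''(s) = M_i^2\,B_i''(M_is+1).
\end{equation}
If the cell has parameter $\sigma$, then $\langle A^{n-1}\rangle_\sigma(\xi) - \langle B\rangle_\sigma(\zeta)$ is affine on each block. Add these affine functions to the functions already defined on the blocks. The results equal $\langle A^{n-1}\rangle_\sigma(\xi)$ near the boundaries of the blocks, so they glue together smoothly. This completes the induction.

Let $\phi_k := \phi^Q$ on $Q$ and $\phi_k := \langle A^0\rangle_0$ outside $Q$. The functions $(A_i^0)''$ are periodic, non negative and not identically zero, so $\phi_k$ grows quadratically. Adding a constant makes it non negative, and the first point is proved.

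For the second point we use \eqref{E_B} and \eqref{E_An}. By induction they show that, for $n<k$,
\begin{equation}
\label{E_short}
A_1^n, A_2^n \ \text{ are affine on no interval longer than } 2^{1-(k-n)}.
\end{equation}
Suppose that all the $\phi_k$ are affine on a segment $I$. Since $K$ is compact and totally disconnected, we can shorten $I$ so that it misses $K$, hence all the cells of some generation. Shortening it again, we can assume that $I$ misses $\inter Q$, or that it lies in an $n$-block and misses the interior of its core.

In the first case each $A_i^0$ is affine on the $i$-th projection of $I$. In the second case, for $k>n$, one of the $A_i^n$ is affine on an interval of length $\beta$, with $\beta$ independent of $k$, by Point \eqref{Pt_b3} of Proposition \ref{P_block}. Both conclusions contradict \eqref{E_short} for large $k$.
\end{proof}

\subsection{The cost}

\begin{proposition}
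\label{P_cost}
There are smooth, non negative, strictly convex and superlinear functions $\phi,\cc$ on $\R^2$ with
\begin{equation}
\label{E_opt}
\nabla\cc\circ v = \nabla\phi.
\end{equation}
Moreover the function $u$ in \eqref{E_lax} is smooth on $(0,\infty)\times\R^2$, and the minimum defining $u(t,z)$ is attained only at $x = Z_t^{-1}(z)$.
\end{proposition}

\begin{proof}
Lemma \ref{L_basic} gives smooth convex functions $\cc_k$ with $\nabla\cc_k \circ v^k = \nabla\phi_k$. A finite differentiable convex function is superlinear if and only if its gradient is surjective. Hence $\cc_k$ is superlinear, and we can take $\cc_k \ge 0$.

On a $k$-cell $R$ the gradient $\nabla\phi_k$ is constant, and $\nabla\cc_k$ equals this constant on $v^k(R) = v(R)$. Outside the $k$-cells $v = v^k$. Therefore
\[
\nabla\cc_k \circ v = \nabla\phi_k \qquad \text{on } \R^2.
\]

Define $u_k$ by \eqref{E_lax} with $\phi_k,\cc_k$. The function to be minimized is convex, and $x$ is a critical point both for $z = x+tv^k(x)$ and for $z = x+tv(x)$. Thus
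\begin{align*}
u_k\big(t,x+tv^k(x)\big) &= \phi_k(x) + t\,\cc_k(v^k(x)), \\
u_k\big(t,x+tv(x)\big) &= \phi_k(x) + t\,\cc_k(v(x)).
\end{align*}
The first formula and Lemma \ref{L_basic} show that $u_k$ is smooth. Choose $\epsilon_k > 0$ so small that the three series
\[
\phi := \sum_k\epsilon_k\phi_k, \qquad \cc := \sum_k\epsilon_k\cc_k, \qquad \sum_k\epsilon_ku_k
\]
converge locally uniformly with all their derivatives. Then $\phi,\cc$ are superlinear and \eqref{E_opt} holds.

By Point \eqref{Pt_strict} of Proposition \ref{P_pot}, $\phi$ is strictly convex. So $\nabla\cc = \nabla\phi\circ v^{-1}$ is injective, and $\cc$ is strictly convex too. By \eqref{E_opt}, the unique minimizer in \eqref{E_lax} is $Z_t^{-1}(z)$. The second formula above now gives $u = \sum_k\epsilon_ku_k$.
\end{proof}

\section{Analysis of the map on the Cantor set}
\label{S_distr}

Let $\TT := \Id + v$. A point $x \in K$ is identified by its \emph{address} $(s_n,j_n)_{n \ge 1}$, the sequence of the labels of the blocks containing it. The parameter of its $n$-cell is
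\[
\sigma_n = \sum_{m \le n}\frac{j_m}{N_m}\,\tau_m.
\]
A cell has the same center as its block, and $v^n = v^{n-1}$ at the center of an $n$-block. Summing the increments between the centers of consecutive cells, we obtain
\begin{equation}
\label{E_series}
x_1 = \frac12\sum_{n \ge 0}s_{n+1}\,q_1(\sigma_n)\,\ell_n, \qquad \TT_1(x) = \sum_{n \ge 0}s_{n+1}\,e^{\sigma_n}q_1(\sigma_n)\,\ell_n.
\end{equation}

The projection of an $n$-cell on the vertical axis depends only on $j_1,\dots,j_n$. So does the second component of $v^n$ on the cell, which is an increasing affine function of $x_2$. By Lemma \ref{L_limit}, $v$ therefore keeps the rows in their order:
\begin{equation}
\label{E_mono}
(x_2-x_2')\big(v_2(x)-v_2(x')\big) \ge 0 \qquad \text{for } x,x' \in K.
\end{equation}

The next lemma says that $x_1$ and $\TT_1(x)$ together determine the row.

\begin{lemma}
\label{L_row}
Let $k \ge 1$. Assume that the addresses of $x,x' \in K$ satisfy $s_n = s_n'$ for $n \le k$ and $j_n = j_n'$ for $n \ne k$. Then
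\[
\delta_{k+1}\ell_k\tau_k\,\frac{|j_k-j_k'|}{N_k} \le 4|x_1-x_1'| + |\TT_1(x)-\TT_1(x')|.
\]
\end{lemma}

\begin{proof}
Treat $\tau = \tau_kj_k/N_k$ as a real variable in $[0,\tau_k]$, so that $\partial_\tau\sigma_n = 1$ for $n \ge k$. For $s = (s_n)_{n>k}$ set
\[
X(\tau,s) := \frac12\sum_{n \ge k}s_{n+1}q_1(\sigma_n)\ell_n, \qquad Y(\tau,s) := \sum_{n \ge k}s_{n+1}\big(e^{\sigma_n}-e^{\sigma_{k-1}}\big)q_1(\sigma_n)\ell_n.
\]
By \eqref{E_series}, these are $x_1$ and $\TT_1(x)-2e^{\sigma_{k-1}}x_1$, up to constants which are the same for $x$ and $x'$.

We use \eqref{E_q}, \eqref{E_param} and the bounds
\[
\sum_{m>n}\ell_m \le a_{n+1}\ell_n, \qquad 0 \le e^{\sigma_m}-e^{\sigma_n} \le 2\theta_{n+1}, \qquad q_1(\sigma_m) \le q_1(\sigma_n)+2\theta_{n+1},
\]
valid for $m \ge n$. First of all they give
\begin{equation}
\label{E_gap}
\frac{s_{n+1}}{2}\sum_{m \ge n}s_{m+1}q_1(\sigma_m)\ell_m \ge \frac{\ell_n}{2}\big(4\delta_{n+1}-2\theta_{n+1}\big) \ge \frac32\,\delta_{n+1}\ell_n.
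\end{equation}

\emph{Dependence on $\tau$.} We have $|\partial_\tau X| \le 2\ell_k$ and
\[
\partial_\tau Y = 2e^{\sigma_{k-1}}X + \sum_{n \ge k}s_{n+1}\big(e^{\sigma_n}-e^{\sigma_{k-1}}\big)(q_1+q_1')(\sigma_n)\,\ell_n.
\]
The sum is at most $16\theta_k\ell_k$ in absolute value. By \eqref{E_gap} with $n=k$,
\begin{equation}
\label{E_dtau}
s_{k+1}\,\partial_\tau Y \ge 2\delta_{k+1}\ell_k.
\end{equation}

\emph{Dependence on $s$.} Fix $\tau$, and let $s,s'$ first differ at the index $n+1>k$. By \eqref{E_gap}, the difference $\Delta := X(\tau,s)-X(\tau,s')$ satisfies $|\Delta| \ge 3\delta_{n+1}\ell_n$. Moreover
\[
Y(\tau,s)-Y(\tau,s') = 2\big(e^{\sigma_n}-e^{\sigma_{k-1}}\big)\Delta + \sum_{m>n}(s_{m+1}-s'_{m+1})\big(e^{\sigma_m}-e^{\sigma_n}\big)q_1(\sigma_m)\ell_m.
\]
Hence
\begin{equation}
\label{E_ds}
|Y(\tau,s)-Y(\tau,s')| \le 4\theta_k|\Delta| + 8\theta_{n+1}\ell_n \le \frac{\delta_{k+1}}{2}\,|\Delta|.
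\end{equation}

Now let $(\tau,s)$ and $(\tau',s')$ correspond to $x$ and $x'$, and let $\Delta X$, $\Delta Y$ be the differences of the values at these two arguments. Passing through $(\tau',s)$, we deduce from \eqref{E_dtau} and \eqref{E_ds} that
\[
2\delta_{k+1}\ell_k|\tau-\tau'| \le |\Delta Y| + \frac{\delta_{k+1}}{2}\big( |\Delta X| + 2\ell_k|\tau-\tau'| \big).
\]
So $\delta_{k+1}\ell_k|\tau-\tau'| \le |\Delta X|+|\Delta Y|$. The statement follows because $2e^{\sigma_{k-1}} \le 3$.
\end{proof}

\begin{proposition}
\label{P_ball}
There are constants $C_k$, independent of the sequence $(N_n)$, such that
\[
\mu\big( \{ x \in K : |x-x^0| \le r,\ |\TT_1(x)-y^0| \le r \} \big) \le C_k\,r^3
\]
for all $k\ge1$, $x^0 \in \R^2$, $y^0 \in \R$ and $r \ge \max\{h_{k-1},1/N_k\}$.
\end{proposition}

\begin{proof}
Call $E$ the set in the statement. Let $\mathbb P$ be the probability on $K$ for which all the labels are independent and uniformly distributed. An $n$-cell has $\mu$-measure at most $4\ell_nh_n \le 4\prod_{m \le n}(2N_m)^{-1}$, so $\mu\llcorner_K \le 4\,\mathbb P$.

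The strings $(j_1,\dots,j_{k-1})$ correspond to disjoint intervals of the vertical axis, of length at least $2h_{k-1}$. By \eqref{E_param} each string has probability at most $2h_{k-1}$. At most $3r/h_{k-1}$ of the intervals meet $[x_2^0-r,x_2^0+r]$. So the strings occurring in $E$ have total probability at most $6r$.

The same argument applies to the horizontal projections of the $n$-cells, with $n$ so large that $\ell_n \le r$. It shows that, given all the labels $j_m$, the event $|x_1-x_1^0| \le r$ has probability at most $6r$. If $s_1,\dots,s_k$ are given as well, its probability is at most $2^k\cdot6r$.

Finally, fix $s_1,\dots,s_k$ and all $j_n$ with $n \ne k$. By Lemma \ref{L_row}, the values of $j_k$ for which some choice of the other signs gives a point of $E$ have total probability at most
\[
\frac1{N_k} + \frac{10r}{\delta_{k+1}\ell_k\tau_k}.
\]
Multiplying the three bounds, we get the statement with
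\[
C_k := 144\cdot2^k\Big( 1+\frac{10}{\delta_{k+1}\ell_k\tau_k} \Big). \qedhere
\]
\end{proof}

\section{Covering of the support of an optimal plan}
\label{S_upper}

In this section $\cc$ and $\pi$ are as in Theorem \ref{T_upper}, and $\Gamma$ is a compact part of the support of $\pi$. Any two points of $\Gamma$ satisfy
\[
\cc(y-x)+\cc(y'-x') \le \cc(y'-x)+\cc(y-x'),
\]
see \cite{GM}. In the coordinates $z = (x+y)/2$, $p = y-x$ this becomes
\begin{equation}
\label{E_minty}
\cc(p)+\cc(p') \le \cc(m+z-z') + \cc(m-z+z'), \qquad m := \frac{p+p'}{2}.
\end{equation}
By strict convexity, $z = z'$ implies $p = p'$. So $\Gamma$ is the graph of a function $p(z)$, which is uniformly continuous because $\Gamma$ is compact. Fix $r>0$, and let $S$ be the image under $p$ of a set of diameter at most $r$.

\begin{lemma}
\label{L_quad}
The set $S$ does not contain four points in convex position, each at distance at least $8r$ from every line through two of the others.
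\end{lemma}

\begin{proof}
Let $p_1,\dots,p_4$ be such points, in cyclic order, and let $V$ be their convex hull. Let $m$, $m'$ be the midpoints of the diagonals $[p_1,p_3]$, $[p_2,p_4]$, and put
\[
D := \cc(p_1)+\cc(p_3)-2\cc(m) > 0, \qquad D' := \cc(p_2)+\cc(p_4)-2\cc(m').
\]
We can assume $D' \le D$. Subtracting an affine function from $\cc$ changes neither these numbers nor \eqref{E_minty}. Since the diagonals are not parallel, we can therefore also assume
\[
\cc(p_1) = \cc(p_3) = 0, \qquad \cc(p_2) = \cc(p_4) =: L.
\]

On $[p_2,p_4]$ the convex function $\cc-L$ vanishes at the ends and equals $-D'/2$ at the midpoint, so it is at least $-D'$. At the intersection of the diagonals $\cc \le 0$. Hence $L \le D' \le D$, and $\cc \le D$ on $V$.

Each side of $V$ contains one end of $[p_1,p_3]$, and its line is at distance at least $8r$ from the other end. So $V$ contains the disc of center $m$ and radius $4r$. For $|\zeta| \le r$ we get
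\[
\cc(m+\zeta) \le \frac34\,\cc(m) + \frac14\,\cc(m+4\zeta) \le -\frac38D + \frac14D < 0.
\]
This contradicts \eqref{E_minty} for $p_1$ and $p_3$.
\end{proof}

\begin{lemma}
\label{L_cover}
The set $S$ can be covered by $C(1+\mathrm{diam}\,S/r)$ discs of radius $r$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $n(R)$ be the largest number of discs of radius $r$ needed to cover a subset $S' \subset S$ of diameter at most $R$. Then $n(R) \le 1$ for $R \le r$.

For $R > r$, select points of $S'$ one after the other, as long as possible. Each new point must be at distance at least $R/20$ from the previous ones, and at distance at least $160r$ from the lines through two previous ones. Any three selected points span a triangle of area at least $4Rr$, so all its heights are at least $8r$. Among five points of the plane, no three on a line, there are four in convex position \cite{ES}. By Lemma \ref{L_quad}, at most four points are selected.

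Thus $S'$ is covered by four discs of diameter $R/10$ and six strips of width $320r$, and
\[
n(R) \le 4\,n(R/10) + C'R/r
\]
with an absolute constant $C'$. By induction, $n(R) \le \max\{10,2C'\}\,R/r$ for all $R \ge r/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T_upper}]
Cover the domain of $p$ by $O(r^{-2})$ sets of diameter $r$. Their images have diameter $o(1)$ uniformly, so by Lemma \ref{L_cover} each is covered by $o(1/r)$ discs of radius $r$. Hence $\Gamma$ is covered by $o(r^{-3})$ sets whose diameter is at most a fixed multiple of $r$. It remains to rescale $r$.
\end{proof}

\section{Proof of Theorem \ref{T_main}}
\label{S_proof}

Replacing $\omega(r)$ by $\omega(r)+r$ only strengthens our statements, so we assume $\omega(r) \ge r$. The constants $C_k$ of Proposition \ref{P_ball} do not depend on $(N_n)$. We can thus choose the even integers $N_k$ recursively, so large that
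\[
N_k \ge 1/h_{k-1}, \qquad \omega(h_k) \le C_{k+2}^{-2}.
\]
If $h_{k+1} \le r < h_k$ with $k \ge 1$, we apply Proposition \ref{P_ball} with the index $k+2$. This gives
\begin{equation}
\label{E_final}
\mu\big( \{ x \in K : |x-x^0| \le r,\ |\TT_1(x)-y^0| \le r \} \big) \le \frac{r^3}{\sqrt{\omega(r)}} \qquad \text{for } 0<r < h_1.
\end{equation}

\begin{lemma}
\label{L_nomod}
Let $t \ge 0$ and $E \subset K$. If $v\circ Z_t^{-1}$ is $\omega$-continuous on $Z_t(E)$, then $E$ is negligible.
\end{lemma}

\begin{proof}
Cover $Z_t(E)$ by $O(r^{-2})$ sets of diameter $r$. On each of them the values of $v_1\circ Z_t^{-1}$ are covered by $O(\omega(r)/r)$ intervals of length $r$. This splits $E$ into $O(\omega(r)r^{-3})$ pieces, on which $Z_t$ and $v_1$ oscillate by at most $r$.

By \eqref{E_mono}, $x_2$ oscillates by at most $r$ on each piece. The functions $x_1 = (Z_t)_1-tv_1$ and $\TT_1 = x_1+v_1$ oscillate by at most $(2+t)r$. By \eqref{E_final}, applied with the radius $(3+t)r$, each piece has outer measure $O(r^3/\sqrt{\omega(r)})$. So the outer measure of $E$ is $O(\sqrt{\omega(r)})$, and we let $r \to 0$.
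\end{proof}

Let $\phi,\cc,u$ be given by Proposition \ref{P_cost}, and put $\psi := u(1,\cdot)$. Then
\[
\psi(y)-\phi(x) \le \cc(y-x), \qquad \text{with equality if and only if } y = \TT(x).
\]
By Lemma \ref{L_limit}, $\TT = Z_1$ is a homeomorphism from $Q$ to $P_0Q=[-2,2]\times[-4,4]$, smooth outside $K$, and $\TT_\sharp\mu = \nu$. So $(\Id,\TT)_\sharp\mu$ is the unique optimal plan, and $\phi,\psi$ are optimal potentials. The bound on $\mu(K)$ is \eqref{E_measK}.

Lemma \ref{L_nomod} with $t = 0$ gives the first half of Point \eqref{Pt_modulus}. The second half follows, because the set where a map is approximately differentiable is a countable union of sets on which it is Lipschitz \cite[3.1.8]{Fed}. Point \eqref{Pt_ball} follows from \eqref{E_final}, since $\omega(r) \le 1$ for small $r$. Theorem \ref{T_main} is proved.

\begin{proof}[Proof of Corollary \ref{C_gauge}]
If $\liminf_{r\to0} g(r)/r^3 < \infty$, the support is $\mathcal H^g$-negligible by Theorem \ref{T_upper}. Otherwise apply Theorem \ref{T_main} with
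\[
\omega(r) := \sup\big\{s^3/g(s) : 0<s \le \min(r,1)\big\}.
\]
The restriction of $\pi$ to $K\times\R^2$ gives mass at most $g(r)$ to every set of small diameter $r$. So the $\mathcal H^g$-measure of the support is at least $\mu(K)$.
\end{proof}

\subsection{The faces of the space-time potential}

\begin{proof}[Proof of Theorem \ref{T_faces}]
The function $u$ is smooth by Proposition \ref{P_cost}. It is convex, being a partial minimum of a convex function of $(t,z,x)$. Differentiating \eqref{E_lax} at the minimizer, we find
\begin{equation}
\label{E_grad}
\nabla u\big(t,Z_t(x)\big) = \big( \cc(v)-v\cdot\nabla\cc(v),\ \nabla\cc(v) \big), \qquad v = v(x).
\end{equation}
Since $\nabla\cc\circ v$ is injective, the level sets of $\nabla u$ are exactly the half-lines $\{(t,Z_t(x)) : t>0\}$. This proves the first point, and the second follows from \eqref{E_area}.

The half-line through $(t,z)$ is directed along $(1,v\circ Z_t^{-1}(z))$. On $\hat K$ this vector is a Lipschitz function of the corresponding unit vector, because $v$ is bounded on $K$. The third point now follows from Lemma \ref{L_nomod}, \eqref{E_area} and Fubini's theorem.
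\end{proof}

\subsection{The case of a norm}

\begin{proof}[Proof of Theorem \ref{T_norm}]
\emph{Step 1: the norm.} Multiplying $\phi,\cc,u$ by a small constant, we can assume $\cc(p) \le 1/10$ for $|p| \le 28$. Put
\[
n_1(t,z) := |t|\big(1+\cc(z/t)\big) \ \text{ for } |z| < 28|t|, \qquad n_2(t,z) := \frac12\sqrt{t^2+|z|^2/49}.
\]
Then $n_2 \le \frac34n_1$ for $|z| \le 7|t|$, and $n_1 \le \frac34n_2$ for $21|t| < |z| < 28|t|$. Let $\mathsf m$ be a smooth norm on $\R^2$, even in each variable, whose unit ball is $Q$ with the corners rounded off inside $\{|x_1|,|x_2| > 3/4\}$. Define
\[
\|(t,z)\| := \begin{cases} \mathsf m(n_1,n_2) & \text{if } |z| < 28|t|, \\ n_2 & \text{if } |z| > 21|t|. \end{cases}
\]
The two formulas agree where both apply. They define an even, positive, $1$-homogeneous function, smooth outside the origin.

Where they are defined, $n_1$ and $n_2$ are strictly convex along lines missing the origin. On the positive quadrant $\mathsf m$ is convex, and it increases strictly when both arguments do. So $\|\cdot\|$ is strictly convex along all such lines, and it is a strictly convex norm. It equals $n_1$ for $|z| \le 7|t|$.

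\emph{Step 2: the potential.} By Lemma \ref{L_limit}, the half-lines issuing from $2Q$ fill the convex set
\[
\Omega := \big\{ t>0,\ |z_1| \le 2(1+t),\ |z_2| \le 2(1+3t) \big\},
\]
and $|v| < 7$ on $2Q$. Let $U(t,z) := t+u(t,z)$. By \eqref{E_grad}, on the half-line issuing from $x\in 2Q$ the gradient of $U$ equals the gradient of the norm at $(1,v(x))$. Integrating along segments,
\begin{equation}
\label{E_U}
U(\zeta')-U(\zeta) \le \|\zeta'-\zeta\| \qquad \text{for } \zeta,\zeta' \in \Omega.
\end{equation}
By strict convexity, equality holds if and only if $\zeta'$ lies on the same half-line as $\zeta$, at the same or a later time.

\emph{Step 3: the densities.} By \eqref{E_det},
\begin{equation}
\label{E_jac}
\det(\Id+tDv^k) = J(t) + t(1-t)\,\mathrm{tr}(\Id+Dv^k), \qquad J(t) := (1-t)^2+8t^2.
\end{equation}
The function $t(1-t)/J(t)$ vanishes at $0$ and $1$, so it takes the same value at some $t_-\in(0,\frac12)$ and $t_+\in(\frac12,1)$. In fact its ranges on these two intervals share an open interval. Hence there are smooth probability densities $g^+J$ and $g^-J$, compactly supported in $(0,\frac12)$ and $(\frac12,1)$, for which it has the same mean. This means that
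\begin{equation}
\label{E_moments}
\int(g^+-g^-)\,J\,dt = \int(g^+-g^-)\,t(1-t)\,dt = 0.
\end{equation}
Take a smooth $\chi \ge 0$, supported in $\inter 2Q$ and equal to a positive constant on $Q$. Set
\[
f^\pm(t,z) := g^\pm(t)\,\chi\Big( \frac{z_1}{1+t},\frac{z_2}{1+3t} \Big).
\]
The map $\Id+tv^k$ agrees with $\Id+tv^0$ outside $Q$ and gives $Q$ the same image. So $f^\pm(t,x+tv^k(x)) = g^\pm(t)\chi(x)$.

By \eqref{E_jac} and \eqref{E_moments}, the measures $f^\pm\mathcal L^3$ have the same image under $(t,z) \mapsto (\Id+tv^k)^{-1}(z)$. Letting $k \to \infty$, they have the same image under $(t,z) \mapsto Z_t^{-1}(z)$. In particular their masses are equal, and we normalize $\chi$ so that both are probabilities.

\emph{Step 4: conclusion.} Gluing the two measures along their common image, we get a plan which moves mass forward along the half-lines. It realizes equality in \eqref{E_U}. So it is optimal, and every optimal plan moves mass along the same half-lines, which are therefore the optimal rays.

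Let $K'$ be the part of $\hat K$ where $t$ belongs to a compact interval in $\{g^+>0\}$. The statement about the directions is contained in Theorem \ref{T_faces}. If $\mathtt S$ is an optimal map, then for almost every $\zeta \in K'$ the direction of the ray is $(\mathtt S(\zeta)-\zeta)/|\mathtt S(\zeta)-\zeta|$, and the denominator is bounded away from $0$. Since $\omega(r) \ge r$, the $\omega$-continuity of $\mathtt S$ on a subset of $K'$ of positive volume would imply that of the direction on such a subset.
\end{proof}

\appendix

\section{Linear hyperbolic equations}
\label{A_hyp}

We used the following case of the well-posedness of the Cauchy problem for strictly hyperbolic equations; see \cite[Chapter V]{CH} or \cite[Section 23.2]{Hor}.

\begin{theorem}
\label{T_hyp}
Let $L_\varsigma = a_\varsigma\partial_{11}+b_\varsigma\partial_{12}+c_\varsigma\partial_{22}$, where $\varsigma$ ranges in a compact rectangle. Assume that the coefficients are smooth in $(\varsigma,x)$, independent of $x$ outside a fixed compact set, and satisfy
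\[
b_\varsigma^2 > 4a_\varsigma c_\varsigma, \qquad a_\varsigma+b_\varsigma+c_\varsigma \ne 0.
\]
For every $F \in C^\infty(\R^2)$ there is a unique $\phi_\varsigma \in C^\infty(\R^2)$ such that $L_\varsigma\phi_\varsigma = 0$ and $\phi_\varsigma-F$ vanishes with its gradient on $\{x_1+x_2 = 2\}$. The map $\varsigma \mapsto \phi_\varsigma$ is continuous with values in $C^2_{\mathrm{loc}}(\R^2)$.
\end{theorem}

The last assertion follows from the local energy estimates applied to $\phi_\varsigma-\phi_{\varsigma'}$. This function has zero Cauchy data and solves $L_\varsigma(\phi_\varsigma-\phi_{\varsigma'}) = (L_{\varsigma'}-L_\varsigma)\phi_{\varsigma'}$.

\end{document}
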